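# Learning from Counterexamples: What it costs to be fooled

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke showed that random counterexamples make learning exponentially faster than random examples do. Their learner collects counterexamples by presenting classifiers that it has deliberately altered, and it is judged only by its final output. We ask what happens when every presented classifier is deployed and its risk has to be paid for.

We prove that for every class of VC-dimension $d$ on a countable feature space, the optimal expected sum of the risks of all deployed classifiers, over an infinite horizon, is $\Theta(d)$. The learner that attains this keeps the exponential speed-up. We then show that the speed-up cannot be had in every round: for a class of VC-dimension 3, no learner has a summable bound on its expected risk in round $t$. This is sharp on the scale of iterated logarithms. For instance, the rate $1/(t\log t)$ is achievable for all these classes and $1/(t\log^2 t)$ is not.

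## 1 Introduction

Głuch and Urbanke (2021) study a learner facing a *strong adversary*, who answers each classifier with a random input on which it errs. They prove that $d\cdot\mathrm{polylog}(1/\epsilon)$ such answers suffice to reach risk $\epsilon$, where PAC-learning needs order $d/\epsilon$ examples. Their larger goal is a model that keeps improving while under attack. They note that their scheme falls short of it, in part because the learner must sometimes present an altered model instead of its best one.

An attacker in the field attacks the model that is in service. To obtain a counterexample to an altered model, one must therefore expose all users to it. This raises a question that query complexity does not see: **how much risk must a learner deploy in order to learn from being fooled?** Our answer has three parts.

First: The total is bounded. A learner can run forever, converge exponentially faster than the PAC rate, and deploy classifiers whose expected risks sum to $O(d)$. Equivalently, a random input is misclassified by $O(d)$ of the infinitely many deployed classifiers in expectation. After $d\cdot\mathrm{polylog}(d)$ rounds, the expected number of further misclassifications is at most 3.

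Second: Altered models cannot be dispensed with. If the guarantee must hold for the deployed classifier in every round, then even the rate $t^{-1.01}$ is impossible.

Third: The boundary between possible and impossible per-round rates is convergence of their sum, for all rates built from powers of $t$ and its iterated logarithms.

The main tool is a staged rollout, in which a change is applied to a random set of inputs that doubles in density until a new error is reported. We show that this procedure samples the new errors from an explicit reweighting of the data distribution, and that its cost can be charged to the mass of the one input it returns.

Our upper bounds have two limitations. The feature space must be countable, for example the set of finite bit strings, although the bounds do not depend on it otherwise. The learner must also be randomized. Each deployed classifier is nevertheless an ordinary function that the adversary sees in full.

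## 2 Models of learning and deployment

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. The feature space $X$ is countable and is ordered by a fixed enumeration. For $f:X\to\{-1,+1\}$ and $A\subseteq X$, the function $f\oplus A$ is $f$ with its values on $A$ negated. The mass of a point $x$ under a distribution $\mathcal D$ is $\mathcal D(x)$.

The learner knows a class $\mathcal H$ of VC-dimension $d\ge1$. It does not know the distribution $\mathcal D$ or the ground truth $h\in\mathcal H$. The risk of $f$ is $R(f)=\mathcal D(\{f\ne h\})$.

**Equivalence Query Oracle.** Given any $f:X\to\{-1,+1\}$, the oracle $\mathrm{EQ}_{\mathcal D}$ returns a sample from $\mathcal D$ conditioned on $\{f\neq h\}$, or YES if $R(f)=0$. A returned point $x$ has label $-f(x)$. A strong adversary is one that implements this oracle.

**Definition 1 (Deployment game).** In each round $t=1,2,\dots$ the learner uses its coins and the earlier answers to choose a function $f_t$. It *deploys* $f_t$ and receives one answer from $\mathrm{EQ}_{\mathcal D}(f_t)$. It has no other source of data.

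**Definition 2 (Total risk and envelope).** The *total risk* of a learner on $(\mathcal D,h)$ is $\sum_{t\ge1}\mathbb E R(f_t)$. Its *envelope* is
$$\varphi(t)=\sup_{\mathcal D,\;h\in\mathcal H}\mathbb E R(f_t).$$

The envelope is the best distribution-free guarantee on the classifier in service in round $t$.

## 3 Main results

The proofs are in the appendix.

**Theorem 1.** *There are universal constants $C,c>0$ with the following property. For every class $\mathcal H$ of VC-dimension $d$ on a countable $X$ there is a learner, holding an estimate $b_t$ in round $t$, such that for all $\mathcal D$ and all $h\in\mathcal H$:*

*(a) $\sum_{t\ge1}\mathbb E R(f_t)\le Cd$, and the rounds $t>Cd\log^5(2d)$ contribute at most 3;*

*(b) $\mathbb E R(b_t)\le C\,2^{-c(t/d)^{1/5}}$;*

*(c) $\mathbb E R(f_t)\le 2\max_x\mathcal D(x)+C\,2^{-c(t/d)^{1/5}}$.*

*Conversely, for every class of VC-dimension $d$, every learner has total risk at least $d/100$ on some $(\mathcal D,h)$.*

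**Theorem 2.** *There is a class of VC-dimension 3 on a countable $X$ for which the envelope of every learner satisfies $\sum_t\varphi(t)=\infty$.*

Write $\ln^{(r)}$ for the $r$-fold iterated natural logarithm.

**Theorem 3.** *Let $\mathcal H$ have finite VC-dimension $d$ on a countable $X$. The following hold, with constants depending on $d$ and $r$.*

*(a) Some learner has $\sum_{t\le T}\varphi(t)=O(\log^*T)$.*

*(b) For every $r\ge1$, some learner has $\varphi(t)=O\big(1/(t\ln t\cdots\ln^{(r)}t)\big)$.*

**Corollary 1.** *Let $\psi(t)=t^{-a_0}(\ln t)^{-a_1}\cdots(\ln^{(r)}t)^{-a_r}$ for large $t$, with real exponents. Every class of finite VC-dimension on a countable space has a learner with envelope $O(\psi)$ if and only if $\sum_t\psi(t)=\infty$.*

## 4 Discussion

We first review what earlier work gives for these two measures.

Equivalence queries are due to Angluin (1988). Littlestone's (1988) algorithm receives at most $\mathrm{Ldim}(\mathcal H)$ counterexamples, so the Littlestone dimension bounds its total risk. For random counterexamples and queries from $\mathcal H$, Angluin and Dohrn (2017), Bhatia (2018) and Chase et al. (2023) bound the number of rounds in terms of $\log|\mathcal H|$ or $\mathrm{Ldim}(\mathcal H)$. Braverman et al. (2026) extend this to symmetric adversaries. They also interpret queries as deployments, but they count rounds. The Littlestone dimension is already infinite for thresholds, so these results do not cover VC classes.

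The closest work is that of Głuch and Urbanke (2021), who use $O((d+\log(1/\delta))\log^9(1/\epsilon))$ queries. Running their learner with $\epsilon=\delta=1/T$ and then keeping its output gives total risk $O((d+\log T)\log^9T)$ over $T$ rounds. A learner that instead receives one i.i.d. labeled example per round can achieve $O(d\log T)$ (Haussler et al., 1994), and in that model the logarithm is needed for thresholds. To our knowledge, no bound free of $T$ was known for VC classes in the deployment game, and its envelope has not been studied.

Several of our ingredients are borrowed. Training each hypothesis on the failures of earlier ones is boosting (Schapire, 1990), which Bshouty and Gavinsky (2002) applied to random counterexamples. Subsampling at geometrically spaced rates goes back at least to Flajolet and Martin (1985) and Valiant and Vazirani (1986). Staged rollouts are common software practice, and conservative bandits (Wu et al., 2016) also limit the cost of exploring away from a baseline.

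**Why are Theorems 1 and 2 compatible?** Theorem 1 bounds a supremum of sums, and Theorem 2 concerns a sum of suprema. On each distribution, the learner's relapses have bounded total size. However, the distribution can postpone a relapse for arbitrarily long.

**Can the learner always present its best model?** Such a learner has $f_t=b_t$, so any distribution-free guarantee on its estimates bounds its envelope. By Theorem 2 this guarantee cannot be $O(t^{-1-\gamma})$ for any $\gamma>0$. Thus the first limitation noted by Głuch and Urbanke is unavoidable for a learner that runs indefinitely. Theorem 1(c) locates the obstruction: the deployed risk does fall quickly until it reaches the mass of the most frequent input.

## 5 The Bounded Total Risk

Suppose the current estimate $f$ has error set $E$ of mass $\epsilon$. We would like to negate $f$ on a set $F$ that contains most of $E$ and little else. Samples from $E$ are cheap, since deploying $f$ costs $\epsilon$. To remove the unwanted part of $F$ we also need samples from $F\setminus E$. Deploying $f\oplus F$ provides them, but it costs $\mathcal D(F\setminus E)$ per sample, and this need not shrink with $\epsilon$.

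So we negate $f$ only on a random fraction of $F$. We increase the fraction until the new errors are frequent enough to be reported alongside the old ones. This causes two difficulties.

First, a single input of mass far above $\epsilon$ may be negated. We show that it is then likely to be the reported input. The learner stores it and never risks it again, and the masses of stored inputs sum to at most 1.

Second, the reported input does not follow $\mathcal D$, because thinning treats all inputs of mass above $\epsilon$ alike. The relevant weight turns out to be $\mathcal D(x)/(\mathcal D(x)+\epsilon)$. These weights sum to at most $1/\epsilon$, so $O(\log(1/\epsilon))$ boosting steps make the weight of $F\setminus E$ small.

The old errors serve as the scale against which new ones are measured. The learner therefore leaves a constant fraction of $E$ uncorrected in each phase.

### 5.1 The Algorithm

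The learner keeps a finite set $M$ of correctly labeled points. $\mathrm{FindConsistent}(M)$ returns a member of $\mathcal H$ that agrees with these labels. The constant $C_0$ is a sufficiently large multiple of 5.

**Procedure $\mathrm{Rollout}_n(f,F)$.** For $j=0,1,\dots,n+5$:

1. Form $Z_j$ by taking each point of $F\setminus M$ independently with probability $p_j=2^{j-n-5}$, using fresh coins.
2. Deploy $f\oplus Z_j$.
3. If the answer is a point $x\in Z_j$, add $(x,f(x))$ to $M$ and *abort at $x$*. Otherwise discard the answer.

A rollout that does not abort *completes*. An aborted rollout is padded to $n+6$ rounds by deploying $f$ and discarding the answers.

**Algorithm 1 (RolloutLearner).** Start with $M=\emptyset$ and any $f$. In phase $n=1,2,\dots$, set $m=C_0dn^2$ and do the following.

1. Deploy $f$ for $m$ rounds. If the answer is YES, deploy $f$ forever. Otherwise add the labeled answers to $M$. Let $z$ be the $(m/5)$-th smallest answer, counted with multiplicity, and set $F=\{x:x>z\}$.
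2. For $i=1,\dots,n+1$: run $\mathrm{Rollout}_n(f,F)$ $m$ times, set $g_i=\mathrm{FindConsistent}(M)$, and replace $F$ by $F\cap\{g_i\ne f\}$.
3. Run $\mathrm{Rollout}_n(f,F)$ another $6n$ times. If all of these complete, *accept*: replace $f$ by the function that takes the stored labels on $M$ and equals $f\oplus F$ elsewhere. Otherwise keep $f$.

The estimate $b_t$ is the value of $f$ at the start of round $t$.

### 5.2 Proof of correctness

**Lemma 1.** *Consider one run of $\mathrm{Rollout}_n(f,F)$, where $f$ has error set $E$ of mass $\epsilon>0$. With $M$ as at the start of the run, put*
$$B=F\setminus(M\cup E),\qquad \nu(x)=\frac{\mathcal D(x)}{\mathcal D(x)+\epsilon},\qquad \nu(A)=\sum_{x\in A}\nu(x).$$
*Let $q(x)$ be the probability of aborting at $x$. Then $q$ is supported on $B$, and:*

*(i) Step $j$ has risk at most $\epsilon+\mathcal D(Z_j\cap B)$. Summing over the steps performed,*
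$$\mathbb E\sum_j\mathcal D(Z_j\cap B)\le 2^{-n}+2\epsilon+2\sum_xq(x)\mathcal D(x).$$

*(ii) If $\mathcal D(B)>\epsilon/8$, the rollout completes with probability at most $8/9$.*

*(iii) If $\mathcal D(E\setminus F)\ge\epsilon/8$, it aborts with probability at most $16\nu(B)$. If also $\epsilon\ge2^{-n}$, then for all $x\in B$,*
$$q(x)\ge\frac{\nu(x)}{32(1+\nu(B))}.$$

The set $B$ consists of the inputs that the change would break. The sum $\sum_xq(x)\mathcal D(x)$ is the expected increase of $\mathcal D(M)$, so part (i) says that a rollout is paid for by the mass it stores. Part (ii) makes the acceptance test sound. Part (iii) lets us train on the reported inputs.

**Lemma 2.** *Let $\epsilon_n$ be the risk of the estimate at the start of phase $n$. Then*
$$\mathbb E\epsilon_{n+1}\le\tfrac58\,\mathbb E\epsilon_n+3\cdot2^{-n}.$$

Phase $n$ lasts $O(dn^4)$ rounds. The upper bounds in Theorem 1 follow by summing Lemma 1(i) over all rollouts.

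**Note.** At constant confidence, Theorem 1(b) gives risk $\epsilon$ after $O(d\log^5(1/\epsilon))$ queries. We have not tried to optimize this exponent.

## 6 The Unavoidable Relapse

Both lower bounds use the following change of measure.

**Lemma 3.** *Fix $\mathcal D$, and draw $h$ at random independently of the learner's coins. Put $w(\beta)=\sup_f\Pr_h[R(f)<\beta]$. For all $\beta_1,\dots,\beta_\tau>0$,*
$$\Pr[\exists t\le\tau:\ R(f_t)<\beta_t]\le\sum_{t=1}^{\tau}\frac{w(\beta_t)}{\beta_1\cdots\beta_{t-1}}.$$

**Definition 3 (The class $\mathcal H_3$).** Let $X$ be the disjoint union of a *line* $\mathbb N$ and a *grid* $\mathbb N^2$. On the line, a member of $\mathcal H_3$ is positive exactly on $[\theta]$ for some $\theta$. On the grid, its positive set is empty, or a row $\{a\}\times\mathbb N$, or a row with one point removed. The two choices are independent.

The line has VC-dimension 1. On the grid, two points of a row are shattered. Three shattered points would have to lie in one row, where the pattern $(+,-,-)$ does not occur. Hence $\mathcal H_3$ has VC-dimension 3.

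Embed $X$ in $\mathbb Q$ with the line first and the rows following in order. Every member of $\mathcal H_3$ is then the trace of a union of three intervals, so Theorem 2 also holds for that class.

**Lemma 4.** *Let a learner for $\mathcal H_3$ have $\liminf_t\varphi(t)=0$. Let $\alpha\in(0,1]$ and $\tau\ge1$ satisfy*
$$\sum_{t\le\tau}\min\{\varphi(t),\alpha\}\le\tfrac1{40}.$$
*Then there is a pair $(\mathcal D,h)$ on which, with probability at least $1/2$, some classifier deployed after round $\tau$ has risk at least $\alpha/2$.*

The target is positive on a row of tiny mass, except at one frequent input. Errors on the line hide this row for $\tau$ rounds, and a learner with a small envelope does not explore enough to find the frequent input. Eventually the learner must correct the row. It cannot tell which point of the row is the exception, so it misclassifies an input that it has never seen reported.

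## 7 RolloutLearner as an Anytime Learner

Bounded total risk can be turned into a per-round guarantee. We run RolloutLearner in bursts that start at random times, and deploy its estimate between the bursts.

**Lemma 5.** *Let the integers $T_0,T_1,\dots\ge1$ satisfy $T_k\ge4T_{k-1}$ and $\log T_{k+1}\le T_{k-1}^{1/6}$ for all $k\ge1$. Let $\sigma_1,\sigma_2,\dots$ be independent random integers with $T_k\le\sigma_k\le T_{k+1}/2$. In the setting of Theorem 1, there is a learner such that for all $k\ge1$ and $T_k<t\le T_{k+1}$,*
$$\varphi(t)\le O(t^{-2})+Cd\max_{t/2\le u<t}\Pr[\sigma_k=u],$$
*where the implied constant depends only on $d$.*

A burst has total risk $O(d)$, and its random start spreads this risk over many rounds. Because the estimate converges so quickly, very few bursts are needed. The two parts of Theorem 3 come from two choices of schedule.

## 8 Conclusions and Open Problems

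When every query is a deployment, the VC-dimension determines the lifetime risk of learning from random counterexamples up to a constant factor. The exponential speed-up survives for the learner's estimate, but in general it does not extend to the classifier in service.

Three questions remain open.

1. Is total risk $O(d)$ possible for deterministic learners, or for measurable classifiers on an uncountable space? Our rollouts use an independent coin for each input.
2. What is the slowest possible growth of $\sum_{t\le T}\varphi(t)$? We show only that it is unbounded and $O(\log^*T)$.
3. Which classes admit a summable envelope? Thresholds do: predicting positive up to the largest counterexample halves the expected risk in each round.

## A Proofs

We use two standard facts about $m$ i.i.d. samples from an arbitrary distribution.

**Fact 1 (Blumer et al., 1989).** Let the samples be labeled by a member of a class of VC-dimension $d$, and let $\eta,\delta\in(0,1)$. If $m\ge\max\{\frac4\eta\log\frac2\delta,\frac{8d}\eta\log\frac{13}\eta\}$, then with probability at least $1-\delta$ every consistent member of the class has risk at most $\eta$.

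**Fact 2 (Massart, 1990).** For real-valued samples, the empirical and true distribution functions differ by more than $u$ at some point with probability at most $2e^{-2mu^2}$.

### Proof of Lemma 1

The error set of $f\oplus Z_j$ is $(E\setminus Z_j)\cup(Z_j\cap B)$. This gives the bound on the risk of step $j$ and shows that $q$ is supported on $B$.

Put $J=n+5$. Let $a_j$ be the probability that step $j$ is performed, so $a_0=1$. Define
$$\pi=\sum_{j=0}^Ja_jp_j\le2.$$

Condition on reaching step $j$, and write $Y=\mathcal D(Z_j\cap B)$ and $W=\mathcal D(E\setminus Z_j)\le\epsilon$. Given $Z_j$, the step avoids aborting with probability $W/(W+Y)$, or with probability 1 if $W=Y=0$. Its probability $s_j$ of not aborting therefore satisfies
$$s_j\le\mathbb E\frac{\epsilon}{\epsilon+Y}.\tag{1}$$

Fix $x\in B$ with $\mathcal D(x)>0$, and put $Y_x=\mathcal D((Z_j\cap B)\setminus\{x\})\le Y$. The pair $(Y_x,W)$ is independent of the coin of $x$. So the step aborts at $x$ with probability
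$$p_j\,\mathbb E\frac{\mathcal D(x)}{\mathcal D(x)+Y_x+W}.\tag{2}$$
Since $W\le\epsilon$ and $(\mathcal D(x)+\epsilon)(\epsilon+Y_x)\ge\epsilon(\mathcal D(x)+Y_x+\epsilon)$, expression (2) is at least
$$p_j\,\nu(x)\,\mathbb E\frac{\epsilon}{\epsilon+Y_x}\ge p_j\,\nu(x)\,s_j.$$
For $j<J$ we have $a_js_j=a_{j+1}$ and $p_j=p_{j+1}/2$. Summing over $j$ gives
$$q(x)\ge\nu(x)\sum_{j<J}p_ja_{j+1}=\tfrac12\nu(x)(\pi-p_0).\tag{3}$$
This also holds trivially when $\mathcal D(x)=0$.

**Part (i).** The coins of step $j$ are fresh, so the expectation in question equals $\pi\mathcal D(B)$. By (3),
$$\pi\mathcal D(x)\le p_0\mathcal D(x)+2q(x)(\mathcal D(x)+\epsilon).$$
Sum this over $B$, using $p_0\le2^{-n}$ and $\sum_xq(x)\le1$.

**Part (ii).** In step $J$ we have $Y=\mathcal D(B)>\epsilon/8$. By (1), $s_J\le8/9$.

**Part (iii).** Now $W\ge\epsilon/8$ always, so (2) is at most $8p_j\nu(x)$. The abort probability is thus at most $8\pi\nu(B)\le16\nu(B)$.

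The completion probability is at most $a_J=a_Jp_J\le\pi$. Adding the two probabilities gives
$$\pi\ge\frac1{8\nu(B)+1}.$$
If $\epsilon\ge2^{-n}$, then $\nu(B)\le1/\epsilon\le2^n$, and so $\pi\ge2^{-n-4}=2p_0$. Now (3) yields
$$q(x)\ge\frac{\pi\nu(x)}4\ge\frac{\nu(x)}{32(1+\nu(B))}.\qquad\square$$

### Proof of Lemma 2

Condition on the history before phase $n$. Let $f$ have error set $E$ and risk $\epsilon$. If $\epsilon=0$ the risk stays zero, so assume $\epsilon>0$. Set
$$\eta=\frac{2^{-16}}n,\qquad\delta=\frac{2^{-n}}{n+3}.$$
For large enough $C_0$, the value $m=C_0dn^2$ meets the requirement of Fact 1 and satisfies $2e^{-m/200}\le\delta$.

**The first sample.** Step 1 draws $m$ i.i.d. points from $\mathcal D$ conditioned on $E$. The set $\{x\le z\}$ has empirical mass at least $1/5$, and $\{x<z\}$ has empirical mass below $1/5$. By Fact 2 with $u=1/20$, except with probability $\delta$,
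$$\mathcal D(E\cap\{x\le z\})\ge\epsilon/8,\qquad\mathcal D(E\cap\{x<z\})\le\epsilon/4.\tag{4}$$
In particular, $\mathcal D(E\setminus F)\ge\epsilon/8$ throughout the phase. Every $g_i$ is consistent with this sample. By Fact 1, except with probability $\delta$,
$$\mathcal D(E\cap\{g_i\ne h\})\le\eta\epsilon\quad\text{for all }i.\tag{5}$$

**An accepted change halves the risk.** Let $B_0$ be the value of $F\setminus(M\cup E)$ at the start of Step 2, and let $B_i$ be its value after iteration $i$.

If Step 3 accepts, then $M$ does not change during that step. The new estimate errs only on $B_{n+1}$ and on $E\setminus(F\cup M)$. Since $z\in M$, a point of the latter set either satisfies $x<z$ or has $g_i(x)=f(x)\ne h(x)$ for some $i$. Under (4) and (5), the new risk is therefore at most
$$\epsilon/4+(n+1)\eta\epsilon+\mathcal D(B_{n+1})\le3\epsilon/8+\mathcal D(B_{n+1}).$$
By Lemma 1(ii), the probability that Step 3 accepts while $\mathcal D(B_{n+1})>\epsilon/8$ is at most $(8/9)^{6n}\le2^{-n}$. Outside these failure events, the new risk is at most $\epsilon/2$ on acceptance and equals $\epsilon$ otherwise.

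**Acceptance is likely when $\epsilon\ge2^{-n}$.** Assume $\epsilon\ge2^{-n}$ and (4), and condition on the history before iteration $i$. Define a distribution $\rho$ by
$$\rho(x)=\frac{\nu(x)}{32(1+\nu(B_{i-1}))}\qquad(x\in B_{i-1}),$$
with the remaining mass on a dummy point $\bot$. All hypotheses label $\bot$ with $+1$.

Consider a rollout in this iteration, and let $M'$ be the memory at its start. Its set $B$ equals $B_{i-1}\setminus M'$. By Lemma 1(iii), $q(x)\ge\rho(x)$ on this set.

For the analysis, associate a point $y$ with the rollout. If it aborts at $x$, set $y=x$ with probability $\rho(x)/q(x)$. In all remaining cases, draw $y$ from $\rho$ conditioned on $M'\cup\{\bot\}$. These remaining cases have probability
$$1-\rho(B_{i-1}\setminus M')=\rho(M'\cup\{\bot\}).$$
Hence $y$ has law $\rho$ given the past.

The $m$ points obtained in this way are i.i.d. from $\rho$, and each is either $\bot$ or in $M$ when $g_i$ is computed. By Fact 1, $\rho(\{g_i\ne h\})\le\eta$ except with probability $\delta$. On $B_{i-1}$ we have $f=h$, so $B_i\subseteq B_{i-1}\cap\{g_i\ne h\}$. With $\lambda=32\eta=2^{-11}/n$, this gives
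$$\nu(B_i)\le\lambda\,(1+\nu(B_{i-1})).$$

If this holds for all $i\le n+1$, then $\nu(B_0)\le2^n$ implies
$$\nu(B_{n+1})\le\lambda^{n+1}2^n+\frac\lambda{1-\lambda}\le3\lambda.$$
By Lemma 1(iii), Step 3 then fails to accept with probability at most $6n\cdot16\cdot3\lambda<1/4$.

**Combining the cases.** The failure events have total probability at most $(n+3)\delta+2^{-n}=2\cdot2^{-n}$, and on them the new risk is at most 1. If $\epsilon\ge2^{-n}$, the expected new risk is at most
$$\frac\epsilon2+\frac14\cdot\frac\epsilon2+2\cdot2^{-n}.$$
If $\epsilon<2^{-n}$, it is at most $\epsilon+2\cdot2^{-n}\le3\cdot2^{-n}$. Both bounds are at most $\frac58\epsilon+3\cdot2^{-n}$. $\square$

### Proof of Lemma 3

Fix the learner's coins. Then $f_t$ is a function of the earlier answers, which we extend arbitrarily to impossible answer sequences.

Suppose $t$ is the first round with $R(f_t)<\beta_t$. The earlier answers are then points $x_1,\dots,x_{t-1}$. For a given $h$, each such sequence has probability at most $\prod_{s<t}\mathcal D(x_s)/\beta_s$. Averaging over $h$, the probability that $t$ is the first such round is at most
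$$\sum_{x_1,\dots,x_{t-1}}\Big(\prod_{s<t}\frac{\mathcal D(x_s)}{\beta_s}\Big)\Pr_h[R(f_t)<\beta_t]\le\frac{w(\beta_t)}{\beta_1\cdots\beta_{t-1}}.$$
Sum over $t$ and average over the coins. $\square$

### Proof of Theorem 1

Write $e_n=\mathbb E\epsilon_n$. By Lemma 2, the quantity $e_n+24\cdot2^{-n}$ is multiplied by at most $5/8$ in each phase. Hence
$$e_n+24\cdot2^{-n}\le13\,(5/8)^{n-1}.\tag{6}$$
Phase $n$ has the deterministic length
$$\ell_n=m+((n+1)m+6n)(n+6)=O(dn^4).$$
If the learner has stopped at YES, we regard it as passing through the remaining phases at risk zero. Round $t$ lies in a phase $n=\Omega((t/d)^{1/5})$, so (6) proves (b).

Let $\Delta_n$ be the increase of $\mathcal D(M)$ during phase $n$. Rounds outside the steps of a rollout have risk $\epsilon_n$, and the phase has at most $\ell_n$ rollouts. By Lemma 1(i), the expected sum of risks in phase $n$ is at most
$$\ell_n(3e_n+2^{-n})+2\,\mathbb E\Delta_n=O\big(dn^4(5/8)^n\big)+2\,\mathbb E\Delta_n.$$
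The set $M$ only grows, so $\sum_n\Delta_n\le1$. Summing over $n$ gives total risk $O(d)$.

For some $n_0=O(\log(2d))$, the terms $O(dn^4(5/8)^n)$ with $n\ge n_0$ sum to at most 1. The phases before $n_0$ take $O(d\log^5(2d))$ rounds. This proves (a).

Each round of phase $n$ either deploys the estimate or belongs to one rollout. By Lemma 1(i), its expected risk is at most $3e_n+2^{-n}+2\max_x\mathcal D(x)$. Together with (6), this proves (c).

For the converse, let $\mathcal D$ be uniform on a shattered set of size $d$, and let $h$ label this set uniformly at random. The first round has expected risk $1/2$, which settles the case $d\le50$.

For $d>50$, Hoeffding's inequality gives $w(1/4)\le e^{-d/8}$. Apply Lemma 3 with $\beta_t=1/4$ and $\tau=\lfloor d/12\rfloor$. The probability that one of the first $\tau$ risks is below $1/4$ is at most $4^\tau e^{-d/8}/3\le1/3$. The total risk, averaged over $h$, is therefore at least $\tau/6\ge d/100$. $\square$

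### Proof of Lemma 4

Define $\beta_t=\beta_1\cdots\beta_{t-1}/(100\tau)$ for $t\le\tau$, with the empty product equal to 1. Let $\beta=\beta_\tau$, the smallest of these numbers. Choose integers, in this order, such that
$$K\ge1/\beta,\qquad N\ge10\tau/\beta,\qquad T>\tau\ \text{ with }\ \varphi(T)\le\frac1{40N},\qquad Q=20T.$$
Let $\mathcal D_0$ put mass $1/2$ uniformly on the part $[K]$ of the line, and mass $1/2$ uniformly on the part $[N]\times[Q]$ of the grid.

**Choosing the threshold.** Draw $\theta$ uniformly from $[K]$, and let the target be negative on the whole grid. If a fixed $f$ has risk below $\beta_t$ for two thresholds, they differ by less than $4\beta_tK$. Thus $w(\beta_t)\le4\beta_t+1/K\le5\beta_t$. By Lemma 3, we can fix $\theta$ so that
$$\Pr[\exists t\le\tau:\ R(f_t)<\beta]\le1/20.\tag{7}$$

Draw $x^*=(a,b)$ uniformly from $[N]\times[Q]$, and let $\mathbf 1_{x^*}$ be the unit mass at $x^*$. We compare three instances, all with threshold $\theta$.

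| Instance | Distribution | Positive set on the grid |
|---|---|---|
| 0 | $\mathcal D_0$ | empty |
| 1 | $\mathcal D_0$ | row $a$ |
| 2 | $(\mathcal D_0+\alpha\mathbf 1_{x^*})/(1+\alpha)$ | row $a$ without $x^*$ |

Write $R_i$ for the risk in instance $i$. For a query $f$, let $\mu_i$ be the restriction to its error set in instance $i$ of $\mathcal D_0$ (for $i=0,1$) or of $\mathcal D_0+\alpha\mathbf 1_{x^*}$ (for $i=2$). The answer is drawn from $\mu_i$ normalized, and is YES if $\mu_i=0$. In both couplings below, the two runs use the same learner's coins.

**In instance 2, $x^*$ is unlikely to be returned early.** The measures $\mu_0$ and $\mu_2$ differ only on row $a$, and
$$\|\mu_0-\mu_2\|_1\le\frac1{2N}+\alpha\,\mathbf 1[f(x^*)=+1].$$
When $R_0(f)>0$, the total variation distance between the two answers is at most $\|\mu_0-\mu_2\|_1/R_0(f)$. This also holds if $\mu_2=0$. So when $R_0(f)\ge\beta$, the distance is at most
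$$\frac1{2N\beta}+\mathbf 1[f(x^*)=+1]\,\min\Big\{1,\frac\alpha{R_0(f)}\Big\}.\tag{8}$$

The run in instance 0 is independent of $x^*$, and for fixed $f$ we have $\Pr[f(x^*)=+1]\le2R_0(f)$. Averaged over $x^*$, the second term of (8) is therefore at most $2\min\{R_0(f),\alpha\}$.

Couple the answers in instances 0 and 2 optimally for as long as the runs agree. By (7), (8) and concavity of the minimum, the runs separate within $\tau$ rounds with probability at most
$$\frac1{20}+\frac\tau{2N\beta}+2\sum_{t\le\tau}\min\{\varphi(t),\alpha\}\le\frac3{20}.$$
In instance 0, the first $\tau$ answers include $x^*$ with probability at most $\tau/(NQ)\le1/20$. Hence
$$\Pr{}_2[x^*\text{ is among the first }\tau\text{ answers}]\le1/5.\tag{9}$$

**In instance 2, $x^*$ is likely to be misclassified by round $T$.** Given $a$, the run in instance 1 is independent of $b$. So its first $T$ answers include $x^*$ with probability at most $T/Q=1/20$. Row $a$ has mass $1/(2N)$, so also
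$$\Pr{}_1[f_T(x^*)=-1]\le2N\varphi(T)\le1/20.$$

The measures $\mu_1$ and $\mu_2$ agree outside $x^*$, and exactly one of them charges $x^*$. The two answers can therefore be coupled so that they differ only when one of them is $x^*$.

With probability at least $9/10$, the run in instance 1 avoids $x^*$ for $T$ rounds and has $f_T(x^*)=+1$. On this event, the run in instance 2 either returns $x^*$ before round $T$ or deploys the same $f_T$.

**Conclusion.** In instance 2, the answer in round $t$ can be $x^*$ only if $f_t(x^*)=+1$. By (9), with probability at least $7/10$ there is a round $t\in(\tau,T]$ with $f_t(x^*)=+1$. In that round,
$$R_2(f_t)\ge\frac\alpha{1+\alpha}\ge\frac\alpha2.$$
Fix a value of $x^*$ for which this event has probability at least $7/10$. $\square$

### Proof of Theorem 2

Suppose that a learner for $\mathcal H_3$ has $\sum_t\varphi(t)<\infty$. Then $\varphi(t)\to0$. By dominated convergence, there is $\alpha\in(0,1]$ with $\sum_{t\ge1}\min\{\varphi(t),\alpha\}\le1/40$.

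Lemma 4 applies with this $\alpha$ for every $\tau$, and it gives $\sum_{t>\tau}\varphi(t)\ge\alpha/4$. This is impossible, since the tails of a convergent series tend to zero. $\square$

### Proof of Lemma 5

Simulate RolloutLearner with a schedule that is independent of its coins and answers. Its first $T_0$ rounds are played immediately. For $k\ge1$, its rounds $T_{k-1}+1,\dots,T_k$ are played consecutively, starting in real round $\sigma_k+1$. This burst ends by real round $2\sigma_k\le T_{k+1}$. In all other rounds, deploy the current estimate and discard the answer.

Fix $(\mathcal D,h)$ and $T_k<t\le T_{k+1}$, and condition on the schedule. At least $T_{k-1}$ simulated rounds precede round $t$. If round $t$ is outside the bursts, Theorem 1(b) bounds its expected risk by
$$C\,2^{-c(T_{k-1}/d)^{1/5}}=O\big(2^{-2T_{k-1}^{1/6}}\big)=O(t^{-2}).$$

If round $t$ is in a burst and $\sigma_k=u$, then $t/2\le u<t$, and the simulated round is $T_{k-1}+t-u$. Different values of $u$ give different simulated rounds. By Theorem 1(a), these cases together contribute at most $Cd\max_{t/2\le u<t}\Pr[\sigma_k=u]$. $\square$

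### Proof of Theorem 3

**Part (a).** Take $T_0$ to be a large constant, $T_1=4T_0$, and $T_{k+1}=2^{\lfloor T_{k-1}^{1/6}\rfloor}$. For large $T_0$ we have $T_2\ge4T_1$. Moreover, $T_{k-1}\ge4T_{k-2}$ implies $\lfloor T_{k-1}^{1/6}\rfloor\ge\lfloor T_{k-2}^{1/6}\rfloor+2$, so $T_{k+1}\ge4T_k$ by induction.

Let $\sigma_k$ be uniform on $\{T_k+1,\dots,2T_k\}$. The maximum in Lemma 5 is at most $1/T_k$ and vanishes for $t>4T_k$. Each $k$ therefore contributes at most $3Cd$ to $\sum_t\varphi(t)$, apart from the summable terms $O(t^{-2})$. Since $T_{k+4}\ge2^{T_k}$, only $O(\log^*T)$ values of $k$ have $T_k\le T$.

**Part (b).** Let $\psi_r(t)=1/(t\ln t\cdots\ln^{(r)}t)$, which is the derivative of $\ln^{(r+1)}t$. Take $T_k=\lceil\exp^{(r+1)}(k+k_0)\rceil$. For a large constant $k_0$, the growth conditions of Lemma 5 hold, $\psi_r$ is decreasing on $[T_0,\infty)$, and
$$\sum_{T_k\le u\le T_{k+1}/2}\psi_r(2u)\ge\tfrac12\Big(\ln^{(r+1)}T_{k+1}-\ln^{(r+1)}(2T_k)\Big)\ge\tfrac14.$$
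Let $\Pr[\sigma_k=u]$ be proportional to $\psi_r(2u)$ on this range. For $u\ge t/2$, this probability is at most $4\psi_r(t)$. Lemma 5 gives $\varphi(t)=O(\psi_r(t))$. $\square$

### Proof of Corollary 1

We may assume $r\ge1$ by appending a zero exponent. If $\sum_t\psi(t)$ converges, Theorem 2 gives a class with no learner of envelope $O(\psi)$.

If it diverges, then by Bertrand's test either all the exponents equal 1 or the first one different from 1 is smaller than 1. In both cases $\psi_r=O(\psi)$, and Theorem 3(b) applies. $\square$
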